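\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A short proof of the minimax rate in variance changepoint testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of testing whether the variance of $n$ independent
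sub-Gaussian observations changes at an unknown time. Moen (2024) found its
minimax rate to be $\log\log(8n)$, and we give a short elementary proof of that
theorem. For the upper bound, one event controls both types of error, and the
empirical variances are kept away from zero by the first and last observations.
For the lower bound, the inequalities of Cauchy--Schwarz and Bernoulli reduce the
second moment of the likelihood ratio to a geometric series, whatever the
distributions before and after the change. Neither argument is divided into cases.
\end{abstract}

\section{Introduction}

A basic task in changepoint analysis is to decide whether the distribution of a
data sequence has changed at all. In applications such as finance, it is often
the variability of the data that changes, rather than their level
\citep{inclan}. Minimax theory asks how large such a change must be before some
test can detect it reliably.

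For a change in a univariate Gaussian mean, not knowing the location costs an
iterated logarithm of the sample size. \citet{gao} prove a lower bound of this
order using changepoints on a dyadic grid. \citet{liu} use such a grid in both
the test and the prior, and obtain the rate for every dimension and sparsity.
\citet{verzelen} identify the leading constant and show how the detection
threshold varies with the location of the change.

For a change in variance, the corresponding result is Theorem~1 of \citet{moen}.
Suppose that the variance is $\sigma_1^2$ up to time $t_0$ and $\sigma_2^2$
afterwards, and put
\begin{equation}\label{signal}
\Delta=t_0\wedge(n-t_0),\qquad
r=\frac{|\sigma_1^2-\sigma_2^2|}{\sigma_1^2\wedge\sigma_2^2},\qquad
\rho=\Delta\,(r\wedge r^2).
\end{equation}
The theorem says that the minimax testing rate for the signal strength $\rho$ is
$\log\log(8n)$. The only proof known to us is the original one. Its upper bound
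combines Bernstein's inequality with a small-ball bound for sums of squares,
builds separate events for the two types of error, and treats small and large
$\Delta$ separately. Its lower bound, modelled on that of \citet{liu}, computes a
Gaussian cross moment for each pair of alternatives. The average of these
moments is then split into four parts, two of which are split again according to
the size of $n$.

In this paper we prove the theorem in full from three observations.
\begin{enumerate}
\item No small-ball bound for sums is needed. If the deviation allowed in a
window of length $t$ depends on $t$ alone, concentration keeps the empirical
variance away from zero for all $t$ beyond a constant. Below that constant, a
single summand does so.
\item The observed variance ratio is the true ratio times a noise ratio, and the
noise ratio obeys the same bound under both hypotheses. Power therefore follows
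from the event that controls the level.
\item Cross moments need not be computed. The covariance of the likelihood
ratios for changes at times $s\leq t$ is at most a small multiple of
$\sqrt{s/t}\,\log(8n)$, by two elementary inequalities. This one bound can be
summed over all pairs, including $s=t$.
\end{enumerate}

The remaining ingredients are borrowed. The variance ratio statistic and the
Gaussian alternatives are those of \citet{moen}, the grid and the prior on it
come from \citet{gao} and \citet{liu}, and the second moment method is classical
\citep{ingster}. Nonasymptotic boundaries of iterated logarithm shape go back to
\citet{darling}, and location-dependent thresholds are used for mean changes by
\citet{verzelen}. Our exponential moment estimate is the usual first step towards
Bernstein's inequality \citep[Chapter~2]{boucheron}. We prove everything that we
use from these sources. The multivariate propositions of \citet{moen} are not
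considered here.

Section~\ref{results} states the results and Section~\ref{proofs} proves them,
using two lemmas from Section~\ref{lemmas}. We write $[n]=\{1,\ldots,n\}$, and
$\wedge$ and $\vee$ for minimum and maximum. For $x,y>0$ we put
\[
R(x,y)=\frac xy\vee\frac yx=1+\frac{|x-y|}{x\wedge y},
\]
with $R(x,y)=\infty$ if either argument is zero. For probability measures
$G\ll F$, the Chi-square divergence is
$\chi^2(G\,\|\,F)=\Var_F(\mathrm dG/\mathrm dF)$.

\section{Results for univariate data}\label{results}

Let $n\geq2$ and let $X=(X_1,\ldots,X_n)$ have real coordinates with finite,
positive variances. Given $w,u>0$, we denote by $\mathcal P(w,u)$ the set of laws
of $X$ that meet the following conditions, in which
$Z_i=X_i/(\EE X_i^2)^{1/2}$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[A:] $Z_1,\ldots,Z_n$ are independent and centered.
\item[B:] Each $Z_i$ has a density bounded by $w$.
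\item[C:] Each $Z_i$ satisfies $\EE\exp(Z_i^2/u)\leq2$.
\end{enumerate}
\end{assumption}

Part C is the sub-Gaussian condition $\|X_i\|_{\Psi_2}^2\leq u\,\EE X_i^2$ with
the Orlicz norm written out.

The null class $\mathcal P_0(\sigma)$ consists of the laws in $\mathcal P(w,u)$
under which every $X_i$ has variance $\sigma^2$. For $\rho>0$, the alternative
class $\mathcal P_1(\rho)$ consists of those under which $\Var(X_i)=\sigma_1^2$
for $i\leq t_0$ and $\Var(X_i)=\sigma_2^2$ for $i>t_0$, for some $t_0\in[n-1]$ and
$\sigma_1,\sigma_2>0$ whose signal strength in \eqref{signal} equals $\rho$. The
minimax testing error is
\[
\mathcal M(\rho)=\inf_\psi\Big\{\sup_{P\in\mathcal P_0(\sigma)}\EE_P\psi
+\sup_{P\in\mathcal P_1(\rho)}\EE_P(1-\psi)\Big\},
\]
where $\psi$ ranges over measurable maps from $\RR^n$ to $\{0,1\}$.

\begin{definition}\label{def}
With $w$ and $u$ held fixed, $\rho^*(n)$ is the minimax rate of testing if for
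each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$, independent of $n$ and
$\sigma$, such that
\begin{enumerate}
\item[A:] $\mathcal M(c\rho^*(n))\geq1-\delta$ whenever $0<c<c_\delta$;
\item[B:] $\mathcal M(C\rho^*(n))\leq\delta$ whenever $C>C_\delta$.
\end{enumerate}
\end{definition}

\begin{theorem}[\citealp{moen}]\label{main}
Let $w\geq(2\pi)^{-1/2}$ and $u\geq8/3$. Then $\rho^*(n)=\log\log(8n)$ is the
minimax rate of testing.
\end{theorem}

As in the original proof, $c_\delta$ depends on $\delta$ alone, while $C_\delta$
also depends on the fixed values of $w$ and $u$.

\subsection{Upper bound}

Let $\cT=\{1,2,4,\ldots,2^{\lfloor\log_2(n/2)\rfloor}\}$. For $t\in\cT$ we compare
the first and last $t$ observations through
\[
S_t=R(\widehat\sigma_{1,t}^2,\widehat\sigma_{2,t}^2)-1,\qquad
\widehat\sigma_{1,t}^2=\frac1t\sum_{i=1}^tX_i^2,\qquad
\widehat\sigma_{2,t}^2=\frac1t\sum_{i=n-t+1}^nX_i^2 .
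\]
For $t\in\NN$ put
\[
\eps_t=\sqrt{\frac{\log\log(8t)}{t}},
\]
so that $0<\eps_t\leq1$ and $\eps_t\to0$. Given $\lambda>0$, the test
$\psi_\lambda$ rejects if $S_t>\lambda\eps_t$ for some $t\in\cT$. It does not
require knowledge of $\sigma$.

\begin{proposition}\label{upper}
For $\delta\in(0,1)$ and $w,u>0$ there is $\lambda_0=\lambda_0(\delta,w,u)$ such
that the following holds for all $\lambda\geq\lambda_0$, $n\geq2$ and
$P\in\mathcal P(w,u)$. If the variance is constant, then
$\EE_P\psi_\lambda\leq\delta/2$. If it has a single change, with
\begin{equation}\label{snr}
\Delta r^2\geq2(1+\lambda)^4\log\log(8\Delta),
\end{equation}
then $\EE_P(1-\psi_\lambda)\leq\delta/2$.
\end{proposition}

This is more than Theorem~\ref{main} requires, because $\Delta r^2\geq\rho$ and
$\Delta\leq n$.

\subsection{Lower bound}

The matching bound holds with an explicit constant for every sample size.

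\begin{proposition}\label{lower}
Let $w\geq(2\pi)^{-1/2}$, $u\geq8/3$, $\sigma>0$, $n\geq2$ and $c\in(0,1]$. If
$0<\rho\leq c\log\log(8n)$, then $\mathcal M(\rho)\geq1-5\sqrt c$.
\end{proposition}

The iterated logarithm is supplied by Lemma~\ref{mixture}, which applies to a
change between arbitrary distributions. The only divergence to be computed for
the variance problem is that of a single observation.

\section{Proofs of main results}\label{proofs}

\subsection{Proofs of results from Section \ref{results}}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $A_t$ and $B_t$ be the averages of the first and last $t$ of the variables
$Z_1^2,\ldots,Z_n^2$, and take $\lambda_0$ from Lemma~\ref{ratio}. With
probability at least $1-\delta/2$,
\begin{equation}\label{good}
R(A_t,B_t)\leq1+\lambda\eps_t\qquad\text{for all }t\in\cT .
\end{equation}
We show that the test is correct whenever \eqref{good} holds. If the variance is
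constant, then $1+S_t=R(A_t,B_t)$, so the test accepts.

If there is a change, choose $t\in\cT$ with $t\leq\Delta<2t$, as we may since
$1\leq\Delta\leq n/2$. Then $\sigma_1^2=\widehat\sigma_{1,t}^2/A_t$ and
$\sigma_2^2=\widehat\sigma_{2,t}^2/B_t$. Since $\eps_t\leq1$, acceptance would give
\begin{equation}\label{triangle}
1+r\leq(1+S_t)\,R(A_t,B_t)\leq(1+\lambda\eps_t)^2<1+(1+\lambda)^2\eps_t .
\end{equation}
Hence $\Delta r^2<2(1+\lambda)^4\,t\eps_t^2\leq2(1+\lambda)^4\log\log(8\Delta)$,
contrary to \eqref{snr}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
For $t\in\cT$, let $r_t>0$ solve $t(r_t\wedge r_t^2)=\rho$, and put
\[
F=\mathrm N(0,\sigma^2),\qquad G_t=\mathrm N\big(0,\sigma^2/(1+r_t)\big).
\]
A standard Gaussian $Z$ has density at most $(2\pi)^{-1/2}$, and
$\EE\exp(3Z^2/8)=2$. As $t\leq n/2$, it follows that
$F^{\otimes n}\in\mathcal P_0(\sigma)$ and
$G_t^{\otimes t}\otimes F^{\otimes(n-t)}\in\mathcal P_1(\rho)$. Moreover,
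\[
1+\chi^2(G_t\,\|\,F)=(1+r_t)\,\EE e^{-r_tZ^2}=\frac{1+r_t}{\sqrt{1+2r_t}}
=\Big(1+\frac{r_t^2}{1+2r_t}\Big)^{1/2}\leq1+(r_t\wedge r_t^2)=1+\frac\rho t .
\]
Lemma~\ref{mixture} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition~\ref{lower} gives part A of Definition~\ref{def} with
$c_\delta=\delta^2/25$. Since $\Delta r^2\geq\rho$ and $\Delta\leq n$,
Proposition~\ref{upper} gives part B with $C_\delta=2(1+\lambda_0)^4$.
\end{proof}

\subsection{Two by-products}

Neither of the following is needed for Theorem~\ref{main}.

\paragraph{The original test.}
\citet{moen} uses the threshold $\lambda a_t$, where $a_t>0$ solves
$t(a_t\wedge a_t^2)=\log\log(8n)$. Our proof covers that test too. As
$a_t\geq\eps_t$, it accepts under the null hypothesis when \eqref{good} holds.
Under the alternative, \eqref{good} and acceptance give
$1+r\leq(1+\lambda a_t)(1+\lambda\eps_t)<1+(1+\lambda)^2a_t$, as in
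\eqref{triangle}, and hence $\rho<2(1+\lambda)^4\log\log(8n)$.

\paragraph{The restriction on $w$.}
\citet{moen} suggests that the condition $w\geq(2\pi)^{-1/2}$ is due to the method
of proof. Indeed, the rate is $\log\log(8n)$ for every $w>12^{-1/2}$ and all
sufficiently large $u$, with $c_\delta$ now depending on $w$. To see this,
consider the sub-Gaussian density proportional to $\exp(-|x|^\beta)$, where
$\beta\geq2$. As $\beta\to\infty$, its maximum tends to $1/2$ and its variance to
$1/3$. We can thus fix $\beta$ so that its standardized version is bounded by
$w$. Rescale it to obtain $F$ and $G_t$ with the same variances as in the proof
of Proposition~\ref{lower}. A change of variables gives
\[
\chi^2(G_t\,\|\,F)=(1+r_t)\{2(1+r_t)^{\beta/2}-1\}^{-1/\beta}-1 .
\]
This is at most $r_t$, and is $O(r_t^2)$ as $r_t\to0$. It is therefore at most
$C_\beta(r_t\wedge r_t^2)=C_\beta\rho/t$, and Lemma~\ref{mixture} yields
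$c_\delta=\delta^2/(25C_\beta)$. Proposition~\ref{upper} applies unchanged. For
$w<12^{-1/2}$ the model is empty, because $\PP(|Z_i|>x)\geq1-2wx$ implies
$\EE Z_i^2\geq1/(12w^2)$.

\section{Auxiliary lemmas}\label{lemmas}

\begin{lemma}\label{ratio}
Under Assumption~\ref{ass}, let $A_t=t^{-1}\sum_{i\leq t}Z_i^2$ and
$B_t=t^{-1}\sum_{i>n-t}Z_i^2$. For each $\delta\in(0,1)$ there is
$\lambda_0=\lambda_0(\delta,w,u)$ such that, with probability at least
$1-\delta/2$, we have $R(A_t,B_t)\leq1+\lambda_0\eps_t$ for all $t\in\cT$.
\end{lemma}

\begin{proof}
For $|\theta|\leq1$, expanding the exponential and using $\EE Z_i^2=1$ gives
\[
\EE e^{\theta Z_i^2/u}\leq1+\frac\theta u+\theta^2\,\EE\big(e^{Z_i^2/u}-1\big)
\leq e^{\theta/u+\theta^2}.
\]
Take $\theta=\pm\eps_t$. By independence,
$\EE\exp\{\pm t\eps_t(A_t-1)/u\}\leq\exp(t\eps_t^2)=\log(8t)$. For $K>0$, Markov's
inequality and the density bound give, respectively,
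\[
\PP(|A_t-1|>K\eps_t)\leq2\{\log(8t)\}^{1-K/u},\qquad
\PP(Z_1^2<1/K)\leq2w/\sqrt K .
\]
The same bounds hold for $B_t$ and $Z_n$. Hence the event
\[
\cE=\{Z_1^2\wedge Z_n^2\geq1/K\}\cap
\bigcap_{t\in\cT}\{|A_t-1|\vee|B_t-1|\leq K\eps_t\}
\]
fails with probability at most $4w/\sqrt K+4\sum_{j\geq3}(j\log2)^{1-K/u}$. This
tends to zero as $K\to\infty$, by dominated convergence and $3\log2>1$. Fix
$K=K(\delta,w,u)$ so that it is at most $\delta/2$.

Since $A_t\geq Z_1^2/t$ and $B_t\geq Z_n^2/t$, on $\cE$ we have, for all $t\in\cT$,
\[
A_t\wedge B_t\geq\kappa:=\inf_{s\in\NN}\Big\{\frac1{Ks}\vee(1-K\eps_s)\Big\}.
\]
The terms in this infimum are positive, tend to one, and do not involve $n$.
Thus $\kappa$ is positive and depends only on $K$. On $\cE$ we conclude that
\[
R(A_t,B_t)-1=\frac{|A_t-B_t|}{A_t\wedge B_t}\leq\frac{2K}{\kappa}\,\eps_t,
\]
so we may take $\lambda_0=2K/\kappa$.
\end{proof}

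\begin{lemma}\label{mixture}
Let $n\geq2$ and $c\in(0,1]$. Let $F$ and $G_t\ll F$, $t\in\cT$, be probability
measures with $\chi^2(G_t\,\|\,F)\leq\rho/t$, where $\rho\leq c\log\log(8n)$. Write
$\EE_0$ and $\EE_t$ for expectation under $F^{\otimes n}$ and
$G_t^{\otimes t}\otimes F^{\otimes(n-t)}$. Then every test $\psi$ satisfies
\[
\EE_0\psi+\max_{t\in\cT}\EE_t(1-\psi)\geq1-5\sqrt c .
\]
\end{lemma}

\begin{proof}
Let $g_t=\mathrm dG_t/\mathrm dF$, so that $L_t=\prod_{i\leq t}g_t(X_i)$ is the
likelihood ratio for a change at time $t$. Under $F$, the function $g_t$ has mean
one and variance at most $\rho/t$. By the Cauchy--Schwarz inequality,
$0\leq\EE_F(g_sg_t)\leq1+\rho/\sqrt{st}$. For $s\leq t$ in $\cT$, independence then
gives
\begin{equation}\label{cov}
\EE_0(L_sL_t)=\{\EE_F(g_sg_t)\}^s\leq e^{\rho\sqrt{s/t}}
\leq\{\log(8n)\}^{c\sqrt{s/t}}\leq1+c\sqrt{s/t}\,\log(8n).
\end{equation}
The last step is Bernoulli's inequality $x^\theta\leq1+\theta(x-1)$, valid for
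$x>0$ and $\theta\in[0,1]$.

Let $m=|\cT|=\lfloor\log_2n\rfloor$ and $\bar L=m^{-1}\sum_{t\in\cT}L_t$. We have
$\log(8n)\leq(m+4)\log2\leq4m$ and $\sum_{k\in\ZZ}2^{-|k|/2}=3+2\sqrt2<6$. Since
$\EE_0L_t=1$, \eqref{cov} yields
\[
\Var_0(\bar L)=\frac1{m^2}\sum_{s,t\in\cT}\Cov_0(L_s,L_t)
\leq\frac{c\log(8n)}m\sum_{k\in\ZZ}2^{-|k|/2}\leq24c .
\]
A maximum is at least an average, so
\[
\EE_0\psi+\max_{t\in\cT}\EE_t(1-\psi)\geq1-\EE_0\{\psi\,(\bar L-1)\}
\geq1-\sqrt{\Var_0(\bar L)}\geq1-5\sqrt c . \qedhere
\]
\end{proof}

For Gaussian mean shifts, a bound of the form \eqref{cov} can also be read off
from the maximal correlation inequality of \citet{gebelein}.

\end{document}
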